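# An interior point technique for monotone inclusions that needs no barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the square root iteration bound of interior point methods to inclusions built from arbitrary maximal monotone operators. No barrier, smoothness or strong monotonicity is required. We assume that a solution of norm at most a known number $\rho$ exists, and that the resolvent of each operator can be evaluated with any positive definite matrix. A randomized algorithm then obtains a residual $\varepsilon$ in $O(\sqrt N\ln(\rho/\varepsilon))$ iterations, where $N$ is the sum of the dimensions of the operators. An iteration consists of one batch of independent resolvent evaluations and one linear system. When an interior starting point is given, a variant keeps all the iterates interior. For two operators in $R^n$, polynomial batches and $e^{-\sqrt n}\le\varepsilon/\rho\le n^{-2}$, we prove that no randomized method can reduce the number of batches by more than a factor $O(\ln n)$.

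## 1. Introduction

We study the problem of finding $x\in R^n$ and $\lambda_i\in R^{k_i}$ such that

$$Qx+\sum_{i=1}^m A_i^t\lambda_i=0\quad\text{and}\quad \lambda_i\in T_i(A_ix),\quad i=1,\dots,m, \tag{1.1}$$

where $Q$ is a monotone matrix and each $T_i$ is a maximal monotone operator. We write $N=k_1+\dots+k_m$. Optimality conditions of convex programs have this form, with subdifferentials and normal cones as operators. So do convex-concave saddle point problems, monotone variational inequalities and the two operator problem

$$0\in T_1(x)+T_2(x). \tag{1.2}$$

Herskovits [9] approached nonlinear programming by iterating directly on the optimality conditions in the primal and dual variables, through linear systems whose matrices can be updated with great freedom. He proved a global convergence result without an iteration bound. We ask whether, for monotone problems, the matrices of such an iteration can be chosen so that its speed depends only on the dimension, as in linear programming.

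We show that they can, if resolvents are available. Each $T_i$ is represented in the linear system by a positive definite matrix $B_i$. Its graph is sampled by resolvent evaluations around the current point, and $B_i$ is corrected by a secant condition on the samples. The results are the following.

* If a primal-dual solution of norm at most a known $\rho$ exists, $O(\sqrt N\ln(\rho/\varepsilon))$ iterations give a point with residual $\varepsilon$, with high probability (Theorems 4.7 and 5.1). Up to a logarithm, an iteration uses $O(Nk_i)$ evaluations of the $i$-th resolvent, all of which can be made simultaneously.
* If the operators are defined and bounded by $\rho$ in a ball of radius $s$ around the starting point, a variant needs $O(\sqrt N\ln(N\rho^2/s\varepsilon))$ iterations and keeps every iterate in the interior of their domains. For convex programs it uses only proximal points and projections on the separate constraints (Corollary 5.3).
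* For (1.2), with polynomially many evaluations per batch and $e^{-\sqrt n}\le\varepsilon/\rho\le n^{-2}$, every randomized method needs $\Omega(\sqrt n\ln(\rho/\varepsilon)/\ln n)$ batches (Theorem 6.2).

Square root bounds are classical for monotone linear complementarity [10] and for operators compatible with a self-concordant barrier [15]. The closest result is that of Tran-Dinh, Sun and Lu [19]. They admit one arbitrary maximal monotone operator, while the other must be the normal cone of a set with a given barrier. Every convex body has a barrier with parameter $O(n)$ [4], [15], which can be approximated by random walks [1], but these constructions concern sets and not monotone operators.

Splitting methods [11] accept arbitrary operators. Their general bounds are polynomial in $1/\varepsilon$ [16], and their linear rates depend on condition numbers, even with a selected metric [8]. Cutting plane methods have bounds that are logarithmic in $1/\varepsilon$ and at least linear in the dimension [14]. We know no earlier bound for (1.2) that is both sublinear in $n$ and logarithmic in $1/\varepsilon$. Counting batches of evaluations goes back to Nemirovski [13]; see [3] for nonsmooth minimization with gradients.

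Unlike [9], we require monotonicity and do not enforce descent of an objective. A resolvent of a large block may be expensive. What we bound optimally is the number of batches and not the total number of evaluations. The numerical constants are chosen only to make the proofs short.

Section 2 develops the ideas and Section 3 states a basic algorithm. Its convergence is proved in Section 4, and particular versions are given in Section 5. The lower bound is proved in Section 6.

## 2. The monotone problem

**Notation**

A matrix $G$ is called positive definite if $w^tGw>0$ for $w\ne0$; it need not be symmetric. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The vector $\xi$ is standard Gaussian in $R^N$, $E$ is the expectation, and $\|f\|_2=(E|f(\xi)|^2)^{1/2}$.

Let $A$ be the matrix obtained by stacking the $A_i$, let $T=T_1\times\dots\times T_m$, and let $\Gamma$ be the graph of $T$. The two components of a pair $p\in R^N\times R^N$ are $p_u$ and $p_\lambda$. We define

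$$q(p)=2p_u^tp_\lambda,\qquad \mathcal L=\{(Ax,\lambda):\ Qx+A^t\lambda=0\}.$$

Solutions of (1.1) correspond to points of $\Gamma\cap\mathcal L$.

**Assumptions**

*Assumption 2.1.* The operators $T_i$ are maximal monotone, $x^tQx\ge0$ for all $x$, and $A$ has rank $n$.

Thus $q\le0$ on the subspace $\mathcal L$, and $q\ge0$ on differences of points of $\Gamma$. Constant terms in (1.1) can be absorbed by translating $\Gamma$. In addition we make **one** of the next two assumptions, with known constants. A parameter $\chi$ records which one.

*Assumption 2.2 (general case, $\chi=1$).* There is $z^*\in\Gamma\cap\mathcal L$ with $|z^*|\le\rho$.

*Assumption 2.3 (interior case, $\chi=0$).* There is $z^*\in\Gamma\cap\mathcal L$ with $|z^*_u|\le\rho$. For some $s\in(0,\rho]$ and all $|u|<s$, the set $T(u)$ is nonempty and its elements have norm at most $\rho$.

The general case admits equality constraints and other domains with empty interior.

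**Definitions**

*Definition 2.1.* An *$\varepsilon$-solution* is a point of $\mathcal L$ at distance at most $\varepsilon$ from $\Gamma$.

*Definition 2.2.* A *resolvent evaluation* of $T_i$ takes a positive definite $G$ and a vector $w$, and returns the pair with $\lambda\in T_i(u)$ and $\lambda+Gu=w$. A *round* is a batch of evaluations whose arguments are all fixed before any of them is answered.

The pair exists and is unique because $T_i+G$ is maximal and strongly monotone [18, Chapter 12].

To start from a known point, we regularize the graph. For $\delta>0$, with $\delta\le1$ if $\chi=1$, set

$$S_\delta y=(y_u+\chi\delta y_\lambda,\ y_\lambda+\delta y_u),\qquad \Gamma_\delta=S_\delta\Gamma,\qquad \Pi y=(y_u,\chi y_\lambda).$$

The set $\Gamma_\delta$ is monotone, since

$$q(S_\delta y)=(1+\chi\delta^2)\,q(y)+2\delta|\Pi y|^2. \tag{2.1}$$

A *state* $(z,B,\delta,\sigma)$ consists of $z=(u,\lambda)\in\mathcal L$, a positive definite matrix $B=\mathrm{diag}(B_1,\dots,B_m)$, the number $\delta$ and a scale $\sigma>0$. With $P=B+B^t$, the state gives each pair $p$ the coordinates

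$$\begin{aligned}a&=\sigma^{-1}P^{-1/2}\,[\,p_\lambda-\lambda+B^t(p_u-u)\,],\\ r&=\sigma^{-1}P^{-1/2}\,[\,p_\lambda-\lambda-B(p_u-u)\,].\end{aligned} \tag{2.2}$$

Direct substitution gives

$$p_u-u=\sigma P^{-1/2}(a-r),\qquad p_\lambda-\lambda=\sigma\,(BP^{-1/2}a+B^tP^{-1/2}r), \tag{2.3}$$

$$q(p-z)=\sigma^2(|a|^2-|r|^2). \tag{2.4}$$

The last identity also holds for the difference of any two pairs and the differences of their coordinates.

For $y\in\Gamma$, the point $S_\delta y$ has $a=\xi$ exactly when

$$y_\lambda+Gy_u=(I+\chi\delta B^t)^{-1}(\lambda+B^tu+\sigma P^{1/2}\xi), \tag{2.5}$$

where $G=(I+\chi\delta B^t)^{-1}(B^t+\delta I)$. This matrix is positive definite, because for $w=(I+\chi\delta B^t)v$,

$$w^tGw=(1+\chi\delta^2)\,v^tBv+\delta|v|^2+\chi\delta|B^tv|^2 .$$

Hence (2.5) is solved by one resolvent evaluation of each $T_i$. We call its solution $Y(\xi)$, put $Z(\xi)=S_\delta Y(\xi)$, and call $R(\xi)$ the coordinate $r$ of $Z(\xi)$.

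Thus $\Gamma_\delta$ has the equation $r=R(a)$, and $R$ is 1-Lipschitz by monotonicity and (2.4). This is Minty's parametrization [12] in the metric of the state. The $i$-th block of $R$ depends only on the $i$-th block of $\xi$.

*Definition 2.3.* The *defects* and the *proximity* of a state are

$$b=E\,R(\xi),\qquad D=E\,[R(\xi)\xi^t],\qquad \Delta=\left(\tfrac32|b|^2+\|D\|_F^2\right)^{1/2}.$$

The matrix $D$ is block diagonal. The affine model of the graph through $z$ with slope $B$ has the equation $r=0$, so $b$ and $D$ are its mean errors in position and in slope. We correct the first by moving $z$ along $\mathcal L$ and the second by changing $B$.

These corrections move the samples and create new defects. The main point of the analysis is that the new defects are smaller by a factor that depends neither on the operators nor on the dimension. The reason is that a Lipschitz function with no linear part satisfies the Gaussian Poincaré inequality with half the usual constant.

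Averaging against a density is a familiar way to smooth complementarity conditions [5]. Normalizing a map by making a moment vanish is reminiscent of the conformal barycenter [7].

## 3. A basic algorithm

The algorithm leaves open the way in which the defects are estimated.

**ALGORITHM I**

*Parameters.* $\varepsilon\in(0,\rho/4]$, $\theta=1/100$ and $\tau=10^{-5}/\sqrt N$. The scale is always

$$\sigma=\rho\sqrt{\min\{\delta,1\}/N}. \tag{3.1}$$

*Data.* $x=0$, $\lambda=0$, $\delta=\delta_0$ and $B=\delta_0I$. Here $\delta_0=1$ in the general case and $\delta_0=N(500\rho/s)^2$ in the interior case. The current pair is $z=(Ax,\lambda)$.

*Step 1. Estimation of the defects.*

Compute an estimate $\hat b$ of $b$ and a block diagonal estimate $\hat D$ of $D$. If $\|\hat D\|\ge1$, stop with failure.

*Step 2. Computation of the step.*

Solve the linear system

$$Qd+A^td_\lambda=0,\qquad -BAd+d_\lambda=\sigma P^{1/2}\hat b. \tag{3.2}$$

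*Step 3. Updates.*

(i) Set $x:=x+d$, $\lambda:=\lambda+d_\lambda$ and

$$B:=B+P^{1/2}(I-\hat D)^{-1}\hat D\,P^{1/2}. \tag{3.3}$$

(ii) Set $\delta:=(1-\tau)\delta$ and update $\sigma$ by (3.1).

(iii) If $\delta>(\varepsilon/3\rho)^2$, return to *Step 1*.

*Step 4. Output.*

Solve (2.5) with $B=I$ and $\xi=0$. Return its solution $y\in\Gamma$, together with $x$ and $\lambda$. ■

System (3.2) has a unique solution because $Q+A^tBA$ is positive definite. When $\hat D=D$, it follows from (2.3) that the new matrix $B'$ is determined by the secant condition $B'E[Z_u\xi^t]=E[Z_\lambda\xi^t]$.

*Assumption 3.1.* At every iteration, $|\hat b-b|^2+\|\hat D-D\|_F^2\le\theta^4$.

## 4. Global convergence

A state is called *centered* if it satisfies (3.1) and $\Delta\le\theta$. We prove that the initial state is centered, that Step 3(i) gains a fixed margin, and that Step 3(ii) consumes less than this margin.

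We begin with three facts about the Gaussian measure. The second is a known refinement of the Poincaré inequality; compare [6].

**Lemma 4.1.** (i) Every square integrable vector function $f$ satisfies $|Ef|^2+\|E[f\xi^t]\|_F^2\le\|f\|_2^2$. If $f$ is $\ell$-Lipschitz, then $\|E[f\xi^t]\|\le\ell$.

(ii) $\mathrm{Cov}\,R(\xi)\preceq\frac12(I+DD^t)\preceq I$.

(iii) If $|h|\le1$, then $|E\,R(\xi+h)-b-Dh|\le|h|^2$.

*Proof.* The first assertion is Bessel's inequality. Let $\phi=\sum_j\phi_j$ be the Hermite expansion, by degree, of a real 1-Lipschitz function. Then

$$\sum_j j\|\phi_j\|_2^2=E|\nabla\phi|^2\le1,\qquad \|\phi_1\|_2=|E[\phi\xi]|.$$

Hence $|E[\phi\xi]|\le1$ and $\mathrm{Var}\,\phi\le\frac12(1+|E[\phi\xi]|^2)$. Applying this to $w^tf/\ell$ and to $w^tR$, for unit vectors $w$, proves the rest of (i) and (ii).

The vector in (iii) equals $E[(R-b)g]$, where $g=e^{h^t\xi-|h|^2/2}-1-h^t\xi$. Since $Eg^2=e^{|h|^2}-1-|h|^2\le|h|^4$, the result follows from (ii) and the Cauchy-Schwarz inequality. ■

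In particular, $\Delta$ is a seminorm of the map $R$, and $\Delta\le\sqrt{3/2}\,\|R\|_2$.

**Lemma 4.2.** The initial state is centered.

*Proof.* In the general case every point of $\Gamma_1$ has equal components. As $B=I$, we have $R=0$.

In the interior case put $\delta=\delta_0$ and $\omega=\sigma\sqrt{2\delta}\,\xi$. Then $Y_\lambda+2\delta Y_u=\omega$ and $R=Y_\lambda/(\sigma\sqrt{2\delta})$. Take $\lambda^0\in T(0)$. Since $Y_u^t(Y_\lambda-\lambda^0)\ge0$, both $|Y_\lambda-\lambda^0|$ and $2\delta|Y_u|$ are at most $|\omega|+\rho$. Considering separately $|Y_u|<s$ and $|Y_u|\ge s$, we get

$$|Y_\lambda|\le\rho+\frac{(|\omega|+\rho)|Y_u|}{s}\le\rho+\frac{(|\omega|+\rho)^2}{2\delta s}.$$

As $E|\xi|^4\le3N^2$, we have $\|(|\omega|+\rho)^2\|_2\le9\delta\rho^2$, and so $\|Y_\lambda\|_2\le5.5\rho^2/s$. Finally $\sigma\sqrt{2\delta}=500\sqrt2\,\rho^2/s$. This gives $\|R\|_2\le0.008$ and $\Delta\le\theta$. ■

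**Lemma 4.3.** If the state is centered and the estimates satisfy Assumption 3.1, then Step 3(i) produces a state with proximity $\Delta'\le0.96\,\theta$.

*Proof.* Both $|\hat b|$ and $\|\hat D\|_F$ are at most $1.01\theta$. By (3.2), the new pair $z'$ lies in $\mathcal L$ and its old coordinates are $(h,\hat b)$ for some $h$. Since $q(z'-z)\le0$, (2.4) gives $|h|\le|\hat b|$.

*The change of coordinates.* Let $C_1=(I-\hat D^t\hat D)^{1/2}$ and $C_2=(I-\hat D\hat D^t)^{1/2}$. The singular value decomposition shows that

$$\hat DC_1=C_2\hat D,\qquad \|C_j\|\le1,\qquad \|C_j-I\|_F\le\|\hat D\|_F^2 .$$

From (3.3), the matrix $P'=B'+B'^t$ equals both $H_1H_1^t$ and $H_2H_2^t$, where

$$H_1=P^{1/2}(I-\hat D^t)^{-1}C_1,\qquad H_2=P^{1/2}(I-\hat D)^{-1}C_2 .$$

So $B'$ is positive definite and the matrices $U_j=P'^{-1/2}H_j$ are orthogonal. Substituting (3.3) and (2.3) in (2.2), we find the new coordinates

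$$a'=U_1C_1^{-1}[\,a-h-\hat D^t(r-\hat b)\,],\qquad r'=U_2C_2^{-1}[\,r-\hat b-\hat D(a-h)\,].$$

Orthogonal changes of $a'$ and $r'$ do not alter the proximity, so we omit $U_1$ and $U_2$.

Consider the point of $\Gamma_\delta$ with $a'=\xi$, and write its old coordinates as $a=\xi+e$ and $r=R(\xi)+f$. Then $f=R(\xi+e)-R(\xi)$, so $|f|\le|e|$. The two formulas above become

$$e=e_0+(C_1-I)\xi+\hat D^t(b-\hat b)+\hat D^tf,\qquad e_0=h+\hat D^t(R-b), \tag{4.1}$$

$$R'=C_2(R-\hat b+f)-\hat D\xi. \tag{4.2}$$

Since $R'$ is Lipschitz, $e$ and $f$ are square integrable.

*The displacement of the samples.* Lemma 4.1(ii) gives

$$\|\hat D^t(R-b)\|_2\le\sqrt{(1+\theta^2)/2}\;\|\hat D\|_F\le\|D\|_F/\sqrt2+\theta^2. \tag{4.3}$$

Put $\kappa=(|b|^2+\frac12\|D\|_F^2)^{1/2}$, so that $\kappa\le\theta$. The two terms of $e_0$ are orthogonal in the mean square sense, and therefore $\|e_0\|_2\le\kappa+2\theta^2$. By (4.1),

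$$\|e-e_0\|_2\le1.04\,\theta^2+1.01\,\theta\,\|e\|_2 .$$

It follows that $\|e\|_2\le1.05\,\theta$, and then that

$$\|e-e_0\|_2\le3\theta^2,\qquad \|f\|_2\le\kappa+5\theta^2. \tag{4.4}$$

The mean of $f$ admits a second bound, in which $h$ enters only at second order. Split $f$ at the point $\xi+h$, and use (4.3), (4.4) and Lemma 4.1(iii):

$$|Ef|\le\|e-h\|_2+|Dh|+|h|^2\le\|D\|_F/\sqrt2+7\theta^2. \tag{4.5}$$

*The new defects.* By (4.2),

$$b'=C_2(b-\hat b+Ef),\qquad D'=C_2(D-\hat D+E[f\xi^t])+(C_2-I)\hat D .$$

Bessel's inequality, (4.4) and (4.5) yield

$$(|b'|^2+\|D'\|_F^2)^{1/2}\le\kappa+7\theta^2,\qquad |b'|\le\|D\|_F/\sqrt2+8\theta^2 .$$

We have $\Delta'^2=(|b'|^2+\|D'\|_F^2)+\frac12|b'|^2$. The triangle inequality in $R^2$ then gives

$$\Delta'\le\left(|b|^2+\tfrac34\|D\|_F^2\right)^{1/2}+9\theta^2\le\tfrac{\sqrt3}{2}\Delta+9\theta^2\le0.96\,\theta .\qquad■$$

The next result compares a centered iterate with every point of the graph, however distant it may be.

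**Lemma 4.4.** Let the state be centered and let $y\in\Gamma$. Then

$$q(S_\delta y-z)\ge-2N\sigma^2, \tag{4.6}$$

and there is a vector $h$ with $|h|\le2\theta$ such that

$$2\delta\,E|\Pi(Y(\xi+h)-y)|^2\le N\sigma^2+\max\{q(S_\delta y-z),0\}. \tag{4.7}$$

If $\chi=0$, then $u$ is interior to the domain of $T$.

*Proof.* Put $t=2\theta$. By Lemma 4.1(iii),

$$|E\,R(\xi+h)|\le1.06\,\theta<t\quad\text{whenever } |h|\le t. \tag{4.8}$$

Let $(a,r)$ be the coordinates of $S_\delta y$, and let $h$ be the projection of $a$ on the ball of radius $t$. Apply (2.1) and (2.4) to $Z(\xi+h)-S_\delta y$ and take expectations. With Jensen's inequality and (4.8), we obtain

$$0\le\frac{2\delta}{\sigma^2}E|\Pi(Y(\xi+h)-y)|^2\le N+(|a|-t)_+^2-(|r|-t)_+^2. \tag{4.9}$$

The function $v\mapsto v^2-(v-t)_+^2$ is nondecreasing and $2t$-Lipschitz for $v\ge0$. If $|a|\ge|r|$, the right side of (4.9) is therefore at most $N+|a|^2-|r|^2$. This is (4.7), and (4.6) is obvious in this case.

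If $|a|<|r|$, the right side of (4.9) is at most $N$, which again gives (4.7). Its nonnegativity implies $|r|-|a|\le t+\sqrt N$, and then

$$|r|^2-|a|^2\le N+2t(t+\sqrt N)\le2N .$$

This is (4.6).

Now let $\chi=0$, so that $Z_u$ takes its values in $\mathrm{dom}\,T$. Given $w\ne0$, choose $h=tP^{-1/2}w/|P^{-1/2}w|$. By (2.3) and (4.8),

$$w^t(EZ_u(\xi+h)-u)=\sigma\,w^tP^{-1/2}(h-E\,R(\xi+h))>0 .$$

Hence $u$ is interior to the convex hull of $\mathrm{dom}\,T$. This hull has the same interior as $\mathrm{dom}\,T$, because the domain of a maximal monotone operator lies between a convex set and its closure [18, Theorem 12.41]. ■

No bound on $B$ or on the iterates has been assumed. We now deduce the ones we need. Let $\bar\rho=\sigma\sqrt{N/\delta}$, which equals $\rho$ when $\delta\le1$.

**Lemma 4.5.** In a centered state,

$$\max\{\|P^{-1/2}\|,\ \chi\|P^{-1/2}B\|,\ \chi\|P^{-1/2}B^t\|\}\le1.02/\sqrt\delta, \tag{4.10}$$

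$$\|\Pi Y\|_2\le4.2\,\bar\rho\quad\text{and}\quad|\Pi z|\le9\bar\rho. \tag{4.11}$$

*Proof.* By (2.1) and (2.4), $\Pi Y$ has Lipschitz constant $\sigma/\sqrt{2\delta}\le\bar\rho$. Hence $Z_u$ and $\chi Z_\lambda$ have Lipschitz constant $\sigma/\sqrt\delta$. Lemma 4.1(i) and (2.3) give

$$\|P^{-1/2}(I-D)\|\le\delta^{-1/2},\qquad \chi\|BP^{-1/2}+B^tP^{-1/2}D\|\le\delta^{-1/2}.$$

Substituting $B=P-B^t$ shows that $BP^{-1}B^t=B^tP^{-1}B$. So $BP^{-1/2}$ and $B^tP^{-1/2}$ have the same norm. As $\|D\|\le\theta$, we obtain (4.10).

Put $X=\|\Pi Y\|_2$. The point $EZ$ has coordinates $(0,b)$, so $|\Pi(EZ-z)|\le0.02\bar\rho$ by (2.3) and (4.10). Also $|\Pi EZ|\le2X$. Thus

$$|\Pi z|\le2X+0.02\bar\rho. \tag{4.12}$$

We claim that some $y\in\Gamma$ satisfies

$$|\Pi y|\le\bar\rho,\qquad q(S_\delta y-z)\le2\delta\bar\rho\,(\bar\rho+|\Pi z|). \tag{4.13}$$

If $\delta\le1$, take $y=z^*$. Then

$$q(S_\delta y-z)=q(y-z)+2\delta(\Pi y)^t(y-z)+\chi\delta^2q(y).$$

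The first and last terms are nonpositive because $y$ and $z$ lie in $\mathcal L$, and (4.13) follows.

If $\delta>1$, we are in the interior case and take $y=(0,\lambda^0)$ with $\lambda^0\in T(0)$. Then $q(S_\delta y-z)=q(z)-2u^t\lambda^0\le2\rho|u|$. Since $\rho\le\delta\bar\rho$, the claim holds.

Let $X_h^2=E|\Pi(Y(\xi+h)-y)|^2$, with $h$ given by Lemma 4.4. The Lipschitz bound gives $X\le X_h+1.02\bar\rho$. From (4.7), (4.12) and (4.13),

$$X_h^2\le1.52\bar\rho^2+2\bar\rho X\le3.56\bar\rho^2+2\bar\rho X_h .$$

So $X_h\le3.14\bar\rho$, and (4.11) follows. ■

**Lemma 4.6.** When applied to a centered state, Step 3(ii) increases the proximity by at most $20\tau\sqrt N$.

*Proof.* First replace $\delta$ by $\delta'=(1-\tau)\delta$, keeping $\sigma$, and call $R^+$ the resulting map. The point

$$S_{\delta'}Y=Z-\tau\delta\,(\chi Y_\lambda,Y_u)$$

lies in $\Gamma_{\delta'}$. Write its coordinates as $(\xi+\alpha_1,R(\xi)+\alpha_2)$. By (2.2) and (4.10), each $|\alpha_j|$ is at most $1.5\,\tau\sqrt\delta\,|\Pi Y|/\sigma$. Since $R^+(\xi+\alpha_1)=R(\xi)+\alpha_2$ and $R^+$ is 1-Lipschitz, (4.11) gives

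$$\|R^+-R\|_2\le\|\alpha_1\|_2+\|\alpha_2\|_2\le13\,\tau\sqrt N .$$

Next the scale is multiplied by a number $c\in[\sqrt{1-\tau},1]$. This replaces $R^+(\xi)$ by $R^+(c\xi)/c$. We have $1/c-1\le\tau$ and $\|R^+\|_2\le|ER^+|+\sqrt N\le2\sqrt N$. The mean square norm of this second change is therefore at most

$$(1/c-1)(\sqrt N+\|R^+\|_2)\le3\tau\sqrt N .$$

The result follows from $16\sqrt{3/2}<20$. ■

**Theorem 4.7.** Let Assumptions 2.1 and 3.1 hold, together with Assumption 2.2 or Assumption 2.3. Then Algorithm I does not fail, and it stops after at most

$$K=\left\lceil10^5\sqrt N\,\ln(9\delta_0\rho^2/\varepsilon^2)\right\rceil$$

iterations. Its output satisfies $z=(Ax,\lambda)\in\mathcal L$, $y\in\Gamma$ and $|y-z|\le\varepsilon$. In the interior case, $A_ix$ is interior to the domain of $T_i$ for every $i$ at every iteration.

*Proof.* Since $0.96\,\theta+20\tau\sqrt N\le\theta$, Lemmas 4.2, 4.3 and 4.6 show by induction that all the states are centered. The iteration count follows from the update of $\delta$, and interiority follows from Lemma 4.4.

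At termination $\delta\le1/144$ and $N\sigma^2=\delta\rho^2$. The point computed in Step 4 is such that the two components of $S_\delta y-z$ add up to zero. Therefore, by (4.6),

$$|S_\delta y-z|^2=-q(S_\delta y-z)\le2\delta\rho^2 .$$

Using (4.11),

$$|y-z|\le\sqrt{2\delta}\,\rho+\delta|\Pi y|\le\sqrt{2\delta}\,\rho+\delta(|y-z|+9\rho).$$

Hence $|y-z|\le3\sqrt\delta\,\rho\le\varepsilon$. ■

## 5. Some particular algorithms

**Estimation by sampling.** Fix $\beta\in(0,1)$. For each block draw

$$M_i=\left\lceil2^{14}\theta^{-4}Nk_i\ln(2mK/\beta)\right\rceil$$

new independent standard Gaussian vectors $\xi^j\in R^{k_i}$. Solve the $i$-th block of (2.5) for each of them, and set

$$\hat b_i=\frac1{M_i}\sum_jR_i(\xi^j),\qquad \hat D_i=\frac1{M_i}\sum_jR_i(\xi^j)(\xi^j)^t. \tag{5.1}$$

**Theorem 5.1.** Let Assumption 2.1 hold, together with Assumption 2.2 or Assumption 2.3. With the rule (5.1), the conclusions of Theorem 4.7 hold with probability at least $1-\beta$. The algorithm uses at most $K+1$ rounds, each with at most $M_i$ evaluations of the resolvent of $T_i$.

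*Proof.* We use Bernstein's inequality in Hilbert space [17]. If $V_1,\dots,V_M$ are independent and centered, and $E|V_j|^p\le\frac12p!\,c^p$ for all integers $p\ge2$, then

$$\Pr\Big(\Big|\frac1M\sum_jV_j\Big|\ge t\Big)\le2\exp\Big(-\frac{Mt^2}{2c^2+2ct}\Big).$$

Condition on the past and suppose that the state is centered. Fix a block, put $k=k_i$, and let $W=R_i(\xi)(1,\xi^t)$ with $\xi$ standard Gaussian in $R^k$. The Lipschitz property gives $|R_i(\xi)|\le|b_i|+|\xi|+\sqrt k$. Hence

$$\|W\|_F\le(2\sqrt k+|\xi|)^2\le8k+2|\xi|^2,$$

$$E\exp(\|W\|_F/16k)\le e^{1/2}\left(1-\tfrac1{4k}\right)^{-k/2}\le2 .$$

Consequently $E\|W-EW\|_F^p\le2\,p!\,(32k)^p\le\frac12p!\,(64k)^p$ for $p\ge2$.

Take $c=64k$ and $t=\theta^2\sqrt{k/N}$. The squared error in this block exceeds $\theta^4k/N$ with probability at most $\beta/mK$. Adding over the blocks and iterations, Assumption 3.1 holds throughout with probability at least $1-\beta$. ■

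**Subdifferentials.** Nonsymmetric matrices are needed only for operators that do not derive from a potential.

**Proposition 5.2.** Let $T_i$ be the subdifferential of a closed proper convex function. If $\hat D_i$ is replaced by its symmetric part, Theorem 5.1 remains valid and $B_i$ is always symmetric. All the evaluations of $T_i$ are then proximal points for symmetric positive definite matrices.

*Proof.* Drop the index and suppose that $B$ is symmetric. Then $G$ is symmetric, and $(G+T)^{-1}=\nabla\psi$, where $\psi$ is the conjugate of a strongly convex function. The matrices $P$ and $W=P^{1/2}(I+\chi\delta B)^{-1}$ are symmetric and commute. From (2.3) and (2.5) we obtain, for some constant vectors $r_0$ and $w_0$,

$$R(\xi)=r_0+(I-\chi\delta P^{1/2}W)\,\xi-\sigma^{-1}(1-\chi\delta^2)\,W\nabla\psi(w_0+\sigma W\xi).$$

This is a gradient field, so $D=E\nabla R$ is symmetric. Symmetrizing $\hat D$ therefore does not increase its error, and (3.3) gives a symmetric matrix. ■

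**Convex programs.** Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad A_ix\in\Omega_i,\quad i=2,\dots,m, \tag{5.2}$$

with closed convex sets $\Omega_i$. We take $Q=0$, $A_1=I$ and $T_1=\partial f$. For $i\ge2$, $T_i$ is the normal cone of $\Omega_i$. A constraint that involves only $k_i$ variables contributes only $k_i$ to $N$.

**Corollary 5.3.** Let $f$ be convex and $\rho$-Lipschitz on $R^n$. Suppose that each $\Omega_i$ contains the ball of radius $s\le\rho$ around the origin, and that (5.2) has a solution with $|Ax^*|\le\rho$. With probability at least $1-\beta$, the interior algorithm with the rule (5.1) has only strictly feasible iterates, and after $O(\sqrt N\ln(N\rho^2/s\varepsilon))$ iterations it gives

$$f(x)-f(x^*)\le\rho\varepsilon .$$

*Proof.* Strict feasibility of the origin ensures that multipliers exist. So Assumption 2.3 holds and Theorem 5.1 applies.

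At termination put $\phi(w)=f(w_1)+\frac\delta2|w|^2$ for $w\in R^N$, $u^*=Ax^*$ and $u_t=u+t(u^*-u)$. For $0<t\le1$ and $g\in\partial\phi(u_t)$, the pair $(u_t,g)$ lies in $\Gamma_\delta$. As $A^t\lambda=0$, inequality (4.6) reads

$$t\,g^t(u^*-u)\ge-\delta\rho^2 .$$

Integration over $[\delta,1]$ gives $\phi(u_\delta)\le\phi(u^*)+\delta\rho^2\ln(1/\delta)$. By (4.11), $|u_\delta-u|\le10\,\delta\rho$. Since $\delta\le1/144$,

$$f(x)-f(x^*)\le\delta\rho^2\,(10.5+\ln(1/\delta))\le3\sqrt\delta\,\rho^2\le\rho\varepsilon .\qquad■$$

**Linear inequalities.** To compare with the classical iteration, take $\delta=0$ and let $T_i$ be the normal cone of a half-line. Let it express an affine constraint $g_i(x)\le0$. Then

$$R_i(\xi)=\frac{|\lambda_i+B_ig_i+\sigma\sqrt{2B_i}\,\xi|-(\lambda_i-B_ig_i)}{\sigma\sqrt{2B_i}} .$$

For $g_i<0$, the defect $D_i$ vanishes exactly when $B_i=-\lambda_i/g_i$. After a scaling of rows, the matrix of (3.2) is then the primal-dual matrix of [9], with $Q$ as its Hessian block. The defect $b_i$ also vanishes exactly when $-\lambda_ig_i=\sigma^2/\pi$. In this case the states of proximity zero form the usual central path.

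## 6. A lower bound

We write (1.2) in the form (1.1), with $Q=0$, $A_1=A_2=I$ and $N=2n$. We take $\rho=1$.

A method may choose any positive definite matrices and any right hand sides, as measurable functions of a random seed and of the answers of previous rounds. Its other computations are not counted. It makes at most $M$ evaluations in each round.

For $n\ge3$, $M\ge1$ and $\varepsilon>0$, put

$$\Lambda=\ln(nM),\qquad k=\left\lfloor\min\Big\{\frac{\sqrt n}{16\Lambda}\ln\frac1{5n\varepsilon},\ \frac n{32\Lambda}\Big\}\right\rfloor. \tag{6.1}$$

We assume that $k\ge3$.

The links of a chain of hidden directions will be assigned alternately to the two operators, as Woodworth and Srebro [20] do for proximal oracles. Each link is concealed by a threshold that depends mainly on the unexplored part of the argument. This threshold has the same purpose as the wall function of [3].

Define

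$$\eta=4\sqrt{\Lambda/n},\qquad \gamma=4\eta\sqrt\Lambda,\qquad \ell=\frac{e^{-\gamma}}{1-\eta},\qquad c_j=\frac{e^{-\gamma(j-1)}}{\sqrt n}.$$

By (6.1), $k\eta^2\le1/2$, $\eta<1/2$ and $c_k\ge5\sqrt n\,\varepsilon$.

Let $v_1,\dots,v_k$ be orthonormal vectors in $R^n$. For $a\in R^n$ write $a_j=v_j^ta$, and let $P_S$ be the orthogonal projection on the span of $\{v_j:j\in S\}$. For $1\le J\le k$, set

$$t_J(a)=\min_{S\subset\{1,\dots,J\}}\frac{\eta\,|a-P_Sa|}{\sqrt{1-\eta^2|S|}} . \tag{6.2}$$

Equivalently, $t_J(a)$ is the largest $t\ge0$ for which

$$t^2\le\eta^2\Big(|a|^2-\sum_{j\le J}(a_j^2-t^2)_+\Big).$$

This description shows that the minimum in (6.2) is attained at $S=\{j\le J:|a_j|>t_J(a)\}$. Together with $t_k\le t_J$, it also shows that

$$t_k(a)=t_J(a)\quad\text{if } |a_j|\le t_J(a)\text{ for all } j>J. \tag{6.3}$$

Finally, let

$$\varphi_j(w,t)=\big(\min\{w,c_j\}-\max\{t,\eta c_j\}\big)_+,$$

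$$F_1^J(a)=\ell\sum_{j<J,\ j\text{ odd}}\varphi_j(a_j,t_J(a))\,v_{j+1},$$

$$F_2^J(a)=c_1v_1+\ell\sum_{j<J,\ j\text{ even}}\varphi_j(a_j,t_J(a))\,v_{j+1}.$$

**Lemma 6.1.** The maps $F_i^J$ are 1-Lipschitz.

*Proof.* They are Lipschitz, and they are smooth outside a finite union of proper algebraic sets. It suffices to bound their derivatives outside those sets.

Put $t=t_J(a)$ and $S=\{j\le J:|a_j|>t\}$. The derivative of $t$ in a direction $d$ has absolute value at most $\sqrt2\,\eta\,|d-P_Sd|$. The partial derivatives of $\varphi_j$ have absolute value at most 1, and they vanish for $j\notin S$.

The partial derivative with respect to $t$ vanishes unless $\eta c_j<t<c_j$. This condition holds for at most $L=1+\gamma^{-1}\ln(1/\eta)$ indices. The derivative of $F_i^J$ in the direction $d$ therefore has norm at most

$$\ell\left(|P_Sd|+\sqrt{2L}\,\eta\,|d-P_Sd|\right)\le\ell\sqrt{1+2L\eta^2}\,|d|\le e^{-\gamma+2\eta+L\eta^2}|d| .$$

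As $\ln(1/\eta)\le\Lambda/2$ and $\Lambda\ge1$, we have $2\eta+L\eta^2\le2\eta+\eta^2+\eta\sqrt\Lambda/8\le\gamma$. ■

By Minty's theorem [12], if $F$ is 1-Lipschitz on $R^n$, the equation $u-\lambda=F(u+\lambda)$ defines the graph of a maximal monotone operator. Let $T_i^J$ be the operator given by $F_i^J$, and put $T_i=T_i^k$.

**Theorem 6.2.** Let $k\ge3$ be given by (6.1). For every randomized method with at most $k-2$ rounds of at most $M$ resolvent evaluations, there is a problem (1.2), satisfying Assumptions 2.1 and 2.2 with $\rho=1$, on which the method returns an $\varepsilon$-solution with probability at most $1/4$.

*Proof.* A point of $\mathcal L$ has primal blocks $(x,x)$ and dual blocks $(\lambda_1,-\lambda_1)$. We describe it by $a=x+\lambda_1$ and $r=x-\lambda_1$. Its squared norm is $|a|^2+|r|^2$. It lies in $\Gamma$ exactly when the residual

$$e=(r-F_1^k(a),\ a-F_2^k(r))$$

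vanishes.

The threshold $t_k$ is zero on the span of the $v_j$, and $\ell(1-\eta)c_j=c_{j+1}$. Hence

$$a=\sum_{j\text{ odd}}c_jv_j,\qquad r=\sum_{j\text{ even}}c_jv_j$$

is a solution. Its squared norm is at most $k/n\le1$, so Assumption 2.2 holds.

*An approximate solution reveals $v_k$.* Consider an $\varepsilon$-solution. Lemma 6.1 implies $|e|\le2\varepsilon$. The components of $a$ and $r$ orthogonal to all the $v_j$ then have norm at most $2\varepsilon$. Thus

$$\max\{t_k(a),t_k(r)\}\le2\sqrt2\,\eta\varepsilon\le\eta c_k. \tag{6.4}$$

Let $w_j=a_j$ for odd $j$ and $w_j=r_j$ for even $j$. There are numbers $e_j$, which are distinct orthonormal components of $e$, such that

$$w_1=c_1+e_1,\qquad w_{j+1}\ge\ell\,(\min\{w_j,c_j\}-\eta c_j)+e_{j+1}.$$

Since $\ell\le1$, this gives $(c_{j+1}-w_{j+1})_+\le(c_j-w_j)_++|e_{j+1}|$. Therefore

$$w_k\ge c_k-2\varepsilon\sqrt k\ge0.6\,c_k>\eta c_k. \tag{6.5}$$

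*Each round reveals only one further direction.* Choose $v_1,\dots,v_k$ uniformly at random. We simulate the method as follows. In round $p$, the evaluations of $T_i$ are answered with $T_i^J$, where $J$ is the element of $\{p,p+1\}$ whose parity differs from that of $i$.

By induction, the questions of round $p$ depend only on the seed and $v_1,\dots,v_p$. An answer $(u,\lambda)$ obtained from $T_i^J$ depends only on the seed and $v_1,\dots,v_J$.

Put $a=u+\lambda$, and call this answer *regular* if $|a_j|\le t_J(a)$ for every $j>J$. In that case $t_k(a)=t_J(a)$ by (6.3). The terms of $F_i^k(a)$ with $j>J$ vanish, and there is no term with $j=J$, by parity. So $F_i^k(a)=F_i^J(a)$, and $(u,\lambda)$ lies in the graph of $T_i$. By uniqueness of the resolvent it is the true answer, whatever matrix the method used.

Given the seed and $v_1,\dots,v_J$, each later $v_j$ is uniform on the unit sphere of a space of dimension at least $n/2$. A uniform unit vector in dimension $d$ has a given coordinate larger than $\eta$ in absolute value with probability at most $2e^{-d\eta^2/2}$ [2, Lemma 2.2]. Since $t_J(a)\ge\eta\,|a-P_{\{1,\dots,J\}}a|$, we get

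$$\Pr(|a_j|>t_J(a))\le2e^{-4\Lambda}\qquad(j>J).$$

The same estimate, with $J=k-1$, applies to the two vectors $a$ and $r$ of the simulated output. There are at most $kM$ vectors to consider in all. Hence they are all regular, except with probability at most

$$2k^2M(nM)^{-4}\le1/4 .$$

When they are all regular, the simulated and true runs coincide, and (6.3) gives $|w_k|\le\max\{t_k(a),t_k(r)\}$. By (6.4) and (6.5), the output is not an $\varepsilon$-solution. The probability of success, averaged over the $v_j$, is thus at most $1/4$, and it is at most $1/4$ for some fixed choice of them. ■

**Corollary 6.3.** Fix $c\ge3$. For $n$ large enough and $e^{-\sqrt n}\le\varepsilon\le n^{-2}$, consider methods that make at most $n^c$ resolvent evaluations per round. Let $K^*$ be the least number of rounds in which such a method finds an $\varepsilon$-solution, with probability at least $2/3$, for every problem (1.2) satisfying Assumptions 2.1 and 2.2 with $\rho=1$. Then

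$$\frac{c'\sqrt n\,\ln(1/\varepsilon)}{\ln n}\le K^*\le C\sqrt n\,\ln(1/\varepsilon),$$

where $C$ is absolute and $c'>0$ depends only on $c$.

*Proof.* The lower bound follows from Theorem 6.2 with $M=\lfloor n^c\rfloor$. The upper bound follows from Theorem 5.1 with $\beta=1/3$, which in this range of $\varepsilon$ uses $O(n^2\ln n)$ evaluations per round. ■

The operators of this section are not subdifferentials, so the lower bound is not asserted for the smaller class of convex minimization problems.
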